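# THE PRICE OF BUILDING A SCENARIO TREE ONE SCENARIO AT A TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scenario tree can be refined by adding scenarios, keeping the existing nodes and adjusting the probabilities. We compare a tree grown in this way, at every size $n$, with the best tree having $n$ scenarios. The error is measured by the nested distance of order $r$, with the stage distances combined in the $\ell^r$ sense.

For Euclidean values, $T$ stages and $1\le r\le 2$, the worst-case loss of the best growing sequence is a factor between $T^{1/r}/8$ and $32\,T^{1/r}$. It is thus linear in the horizon for order one and grows like the square root for order two. The loss is caused by the information structure: if only the scenario paths have to be retained, it is at most $8$.

In the same setting, reducing a given tree by deleting scenarios also loses a factor of order $T^{1/r}$ in the worst case, even if any fixed multiple of the scenario budget is granted. The lower bounds hold for real-valued, although very large, trees.

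**Key words.** Stochastic Optimization, Nested Distance, Scenario Generation, Scenario Reduction, Incremental Approximation

**AMS subject classifications.** 90C15, 90C59, 49Q22

## 1. Introduction.

A multistage stochastic program is usually solved on a finite scenario tree, and the appropriate size of this tree is rarely known beforehand. It is therefore convenient to have a sequence of trees, each contained in the next. One may build it by adding scenarios to a small tree or by deleting scenarios from a large one.

Pflug and Pichler [16], building on [15], showed that the nested distance bounds the error in the optimal value of convex multistage programs which are Lipschitz in the data. In their outlook they propose to use this distance for deciding where scenarios should be added, and for reducing a given tree. This paper determines how accurate adding and deleting scenarios can be. Computing time is not restricted, so the lower bounds apply to every rule for selecting the scenarios.

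For a single random stage the loss is bounded. Growing a set of scenarios is then the incremental median problem of Mettu and Plaxton [13]. For order one, some ordering of the scenarios is within a factor $8$ of the optimum at all sizes [6, 12], and the constant was later lowered to $2+4\sqrt2$ [5]. Deleting scenarios, as in [7], loses at most a factor $2$ for order one, and $\sqrt2$ for order two and Euclidean values [18].

For several stages many construction and reduction methods are available, see [9, 10, 11] and the recent papers [3, 17]. We are not aware of an earlier comparison of growing sequences with the optimal trees of all sizes. The one-stage arguments move each scenario of a small solution to a nearby scenario of a large one. In a tree this may send two nodes to the same node, and the information which distinguished them disappears.

We show that this obstruction can recur every four stages, and that its costs add up in the $r$-th power of the distance. Conversely, for Euclidean values and $r\le2$ they accumulate no faster, up to a constant. The triangle inequality alone would give a factor $T$. The exponent $1/r$ comes from writing the removal of all conflicts as a product of positive semidefinite Markov operators.

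Section 2 fixes the setting and Section 3 states the results. Sections 4 and 5 prove the upper bounds, and Section 6 constructs the examples. An operator inequality is proved in the Appendix.

## 2. Definitions and Statement of the Problem.

Throughout, $T\ge1$ and $1\le r<\infty$. We work with the following objects.

- **Values.** The value $\xi_t$ at stage $t=1,\dots,T$ lies in a complete separable metric space $(\Xi_t,d_t)$. The deterministic value at stage $0$ is omitted. Paths are compared by
$$d(\xi,\tilde\xi)=\Big(\sum_{t=1}^T d_t(\xi_t,\tilde\xi_t)^r\Big)^{1/r},$$
which for $r=1$ is the distance (5.1) of [16]. In the *Euclidean case* every $\Xi_t$ is a Euclidean space of dimension at least one.
- **Skeletons.** A skeleton $S$ is a finite rooted tree with all leaves at stage $T$ and a value at each node other than the root. Siblings may have equal values. Leaves are also called scenarios, and $|S|$ is their number. The ancestor of a leaf $\omega$ at stage $t$ is $\omega_t$. We write $S\subset S'$ if $S$ consists of some leaves of $S'$ and their ancestors, with unchanged values.
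- **Trees.** A tree $\mathbb A$ is a skeleton with strictly positive probabilities on its leaves.
- **Prunings.** A pruning of $S'$ is a skeleton $S\subset S'$ with *arbitrary* positive probabilities. A pruning of a tree is a pruning of its skeleton.

**The Nested Distance.** A coupling of the leaves $\omega,\tilde\omega$ of two trees is *bicausal* if, for every $t$, the law of $\tilde\omega_t$ given $\omega$ depends only on $\omega_t$, and the same holds with the roles exchanged. These are the constraints (5.2) of [16]. The nested distance $\mathsf{dl}_r$ is the minimum of $(\mathbb E\,d^r)^{1/r}$ over such couplings. We abbreviate
$$\mathsf D:=\mathsf{dl}_r^{\,r}.$$
The process $\mathbb P$ to be approximated may be any nested distribution with finite $r$-th moment. For general $\mathbb P$ we use only the triangle inequality [2, 16].

Two standard facts are needed (cf. [1, 2] and [16, Appendix]). First, the composition of bicausal couplings is bicausal, because the defining property is preserved when kernels are composed.

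Second, let $a,b$ be nodes at the same stage of two trees. Write $\mathsf{dl}_r(a,b)$ for the nested distance of the trees conditioned on passing through $a$ and $b$, where entire paths are compared. For leaves this is the path distance. Otherwise
$$\mathsf D(a,b)=\min_\gamma\sum_{a',b'}\gamma(a',b')\,\mathsf D(a',b'),\tag{2.1}$$
where $\gamma$ couples the transition probabilities to the children of $a$ and $b$. Moreover, $\mathsf D(a,b)$ equals the cost $\sum_s d_s^r$ accumulated up to $a$ and $b$, plus the value of $\mathsf D$ for the two subtrees below them.

**Growing Sequences.** The error of a skeleton is
$$\mathsf{dl}_r(\mathbb P,S):=\min\{\mathsf{dl}_r(\mathbb P,\mathbb S):\ \mathbb S\text{ is a pruning of }S\}.$$
The minimum is attained. Indeed, the transition probabilities on $S$, zeros included, form a compact set, and by (2.1) the resulting tree depends continuously on them.

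DEFINITION 2.1 (Price of growth). *A growing sequence is a sequence of skeletons $S_1\subset S_2\subset\cdots$ with $|S_n|\le n$. The price of growth $\kappa_r(T)$ is the infimum of all $\kappa$ with the following property: for every $\mathbb P$ and all trees $\mathbb A_1,\mathbb A_2,\dots$ with $|\mathbb A_n|\le n$, some growing sequence satisfies*
$$\mathsf{dl}_r(\mathbb P,S_n)\le\kappa\cdot\mathsf{dl}_r(\mathbb P,\mathbb A_n)\qquad\text{for all }n.\tag{2.2}$$

One should think of $\mathbb A_n$ as an optimal tree of its size. Any growing sequence can be realized by adding one scenario at a time. List the scenarios of $S_1$, then the new ones of $S_2$, and so on. The first $n$ entries of the list contain $S_n$.

## 3. The Price of Growth and of Deletion.

THEOREM 3.1 (Adding scenarios). *In the Euclidean case with $1\le r\le2$,*
$$\tfrac18\,T^{1/r}\ \le\ \kappa_r(T)\ \le\ 32\,T^{1/r}.$$
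*The lower bound holds in the Euclidean case for every $r\ge1$, in particular for real values. For arbitrary state spaces and every $r\ge 1$ one has $\kappa_r(T)\le20\,T$.*

To treat both upper bounds together, put
$$C_T:=\begin{cases}5\,T^{1/r}&\text{in the Euclidean case with }r\le2,\\ 3\,T&\text{in general,}\end{cases}$$
where either value may be used when both apply.

THEOREM 3.2 (Deleting scenarios).

(i) *For all trees $\mathbb A,\mathbb B$ there is a pruning $\hat{\mathbb B}$ of $\mathbb B$ with $|\hat{\mathbb B}|\le|\mathbb A|$ and*
$$\mathsf{dl}_r(\mathbb B,\hat{\mathbb B})\le(1+C_T)\,\mathsf{dl}_r(\mathbb B,\mathbb A).$$

(ii) *For all $T$, $r$, $\Lambda\ge1$ and $\varepsilon>0$ there are an integer $k$ and real-valued trees $\mathbb A,\mathbb B$ with $|\mathbb A|\le k$ and $\mathsf{dl}_r(\mathbb B,\mathbb A)\le1$, such that every pruning $\hat{\mathbb B}$ of $\mathbb B$ with at most $\Lambda k$ scenarios satisfies*
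$$\mathsf{dl}_r(\mathbb B,\hat{\mathbb B})\ge\lceil T/4\rceil^{1/r}-1-\varepsilon .$$

The dependence on $T$ disappears if the information structure may be rebuilt at each step.

PROPOSITION 3.3 (Retaining only the paths). *For arbitrary state spaces, and $\mathbb P$, $\mathbb A_n$ as in Definition 2.1, there are trees $\mathbb S_n$ with $|\mathbb S_n|\le n$ and $\mathsf{dl}_r(\mathbb P,\mathbb S_n)\le8\,\mathsf{dl}_r(\mathbb P,\mathbb A_n)$, such that every path of values occurring in $\mathbb S_n$ occurs in $\mathbb S_{n+1}$.*

REMARK 1. *The lower bound of Theorem 3.1 depends on the budget $|S_n|\le n$. With $4n$ scenarios one can join, at the root, the best of the given trees for the budgets $1,2,4,\dots,2^{\lceil\log_2n\rceil}$, and nothing is lost (cf. [6]). Theorem 3.2(ii) shows that no constant enlargement removes the loss when the scenarios must be selected from the given tree.*

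## 4. Maps between Trees.

A *tree map* $\phi\colon\mathbb A\to\mathbb B$ sends the root to the root and the children of each node $a$ to children of $\phi(a)$. It need not preserve values or probabilities. Its image $\phi(\mathbb A)$ is a skeleton contained in that of $\mathbb B$, with at most $|\mathbb A|$ leaves.

Define the displacement of $\phi$, and the size of a nonnegative function $w$ on the nodes of $\mathbb A$, by
$$\delta_\phi(a):=\mathsf{dl}_r(a,\phi(a)),\qquad \|w\|_{\mathbb A}:=\Big(\frac1T\sum_{t=1}^T\mathbb E_{\mathbb A}\,w(\omega_t)^r\Big)^{1/r}.$$

LEMMA 4.1 (Choice of a map). *For every $w\ge0$ on the nodes of $\mathbb B$ there is a tree map $\phi\colon\mathbb A\to\mathbb B$ with*
$$\|\delta_\phi+w\circ\phi\|_{\mathbb A}\le\mathsf{dl}_r(\mathbb A,\mathbb B)+\|w\|_{\mathbb B}.$$

*Proof.* Fix minimizers $\gamma_{ab}$ in (2.1) and generate $\phi$ at random, starting from the root. If $\phi(a)=b$, send each child $a'$ of $a$ independently to a child of $b$ drawn from $\gamma_{ab}(\,\cdot\mid a')$.

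Let $\omega$ be an independent random leaf of $\mathbb A$. Then $(\omega_t,\phi(\omega_t))$ is the Markov chain with transitions $\gamma_{ab}$. Hence $\phi(\omega_t)$ has the law of the stage-$t$ node of $\mathbb B$, and $\mathbb E\,\delta_\phi(\omega_t)^r=\mathsf D(\mathbb A,\mathbb B)$ for every $t$. Minkowski's inequality in the variables $(\phi,\omega,t)$ gives
$$\big(\mathbb E\,\|\delta_\phi+w\circ\phi\|_{\mathbb A}^r\big)^{1/r}\le\mathsf{dl}_r(\mathbb A,\mathbb B)+\|w\|_{\mathbb B}.$$
Some realization of $\phi$ satisfies the assertion. □

EXAMPLE 1 (cf. [16, Example 1]). Let $r=1$ and $\varepsilon>0$. Let $\mathbb A$ have the equally likely paths $(\varepsilon,1)$ and $(-\varepsilon,-1)$. Let $\mathbb B$ have one node of value $0$ at stage 1, followed by $\pm1$. The obvious map moves each path by $\varepsilon$, but every pruning of its image has distance $1+\varepsilon$ from $\mathbb A$. This is why $\|\delta_\phi\|_{\mathbb A}$ also takes the inner nodes into account.

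PROPOSITION 4.2 (Error of the image). *Every tree map $\phi\colon\mathbb A\to\mathbb B$ satisfies*
$$\mathsf{dl}_r\big(\mathbb A,\phi(\mathbb A)\big)\le C_T\,\|\delta_\phi\|_{\mathbb A}.$$

*Proof.* Let $P$ be the probability of $\mathbb A$ and put $\Delta_t:=\mathbb E_P\,\delta_\phi(\omega_t)^r$, so that $\sum_t\Delta_t=T\|\delta_\phi\|_{\mathbb A}^r$. For each node $a$ fix a bicausal coupling $\pi_a$ attaining $\mathsf{dl}_r(a,\phi(a))$.

*Step 1: a random pruning.* Call two nodes of $\mathbb A$ equivalent if they have the same parent and the same image. From each equivalence class $K$ choose, independently, a representative $R(K)$, taking $a\in K$ with probability $P(a)/P(K)$.

Let $\mathbb A^t_R$ arise from $\mathbb A$ as follows. At stages $1,\dots,t$ delete all nodes which are not representatives, together with their subtrees, and give each remaining representative the total transition probability of its class. The map $\phi$ is injective on $\mathbb A_R^T$. Indeed, by induction over the stages, two of its nodes with equal image have the same parent, so they represent the same class. Carrying the probabilities of $\mathbb A^T_R$ over to its image therefore yields a pruning $\hat{\mathbb B}_R$ of $\phi(\mathbb A)$ of the same shape.

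*Step 2: a chain of leaves.* Draw $Z_0\sim P$ independently of $R$. Given $Z_{t-1}$, let $a$ be its stage-$t$ ancestor and $K_t$ the class of $a$. Draw a leaf $\eta_t$ of $\mathbb B$, and then a leaf $Z_t$ of $\mathbb A$, according to
$$\eta_t\sim\pi_a(\,\cdot\mid Z_{t-1}),\qquad Z_t\sim\pi_{R(K_t)}(\,\cdot\mid\eta_t).$$
This is well defined, since the couplings $\pi_a$, $a\in K_t$, all have the same second marginal.

Condition on $R$. We claim that $(Z_{t-1},Z_t)$ is a bicausal coupling of $\mathbb A_R^{t-1}$ and $\mathbb A_R^t$. The two leaves have the same ancestors before stage $t$. At stage $t$ the node $a$ is replaced by $R(K_t)$, and given $a$ the leaves are coupled by a composition of two bicausal couplings. This gives the marginals, by induction, and the condition in the forward direction.

For the reverse direction, the law of $Z_t$ given $a$ is the same for all $a$ in a class. Given $Z_t$, the node $a$ thus has the law $P(\,\cdot\mid K_t)$, which depends only on the stage-$t$ ancestor of $Z_t$. Given $a$ and $Z_t$, the law of the ancestor of $Z_{t-1}$ at a stage $s\ge t$ depends on $Z_t$ only through its stage-$s$ ancestor. The claim follows.

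Composing these couplings shows that, given $R$, the pair $(Z_0,\phi(Z_T))$ couples $\mathbb A$ and $\hat{\mathbb B}_R$ bicausally. Averaging over $R$ gives
$$\mathsf{dl}_r\big(\mathbb A,\phi(\mathbb A)\big)\le\big(\mathbb E\,d(Z_0,\phi(Z_T))^r\big)^{1/r}.\tag{4.1}$$

*Step 3: the unconditioned chain.* The leaves $Z_0,\dots,Z_{t-1}$ are independent of the representatives at stage $t$. Hence $(Z_t)$ is a Markov chain also without conditioning on $R$.

Suppose $Z_{t-1}\sim P$ and put $Y_t:=(K_t,\eta_t)$. Because the second marginals within a class agree, the law of $Z_{t-1}$ given $Y_t=(K,\eta)$ is
$$\sum_{a\in K}\frac{P(a)}{P(K)}\,\pi_a(\,\cdot\mid\eta).$$
This is also the law from which $Z_t$ is drawn. Thus $Z_{t-1}$ and $Z_t$ are independent and identically distributed given $Y_t$. By induction all $Z_t$ have law $P$, and
$$\mathbb E\,d(Z_{t-1},\eta_t)^r=\mathbb E\,d(Z_t,\eta_t)^r=\Delta_t,\qquad \mathbb E\,d(Z_T,\phi(Z_T))^r=\Delta_T.\tag{4.2}$$
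By the inequalities of Minkowski and Jensen, the right side of (4.1) is at most
$$2\sum_t\Delta_t^{1/r}+\Delta_T^{1/r}\le3T\|\delta_\phi\|_{\mathbb A}.$$
This proves the general case.

*Step 4: the Euclidean case with $r\le2$.* By Schoenberg's theorem [19], a Euclidean space with the distance $|x-y|^{r/2}$ embeds isometrically into a Hilbert space. Taking the direct sum over the stages gives a map $\psi$ from paths into a real Hilbert space $\mathcal H$ with $|\psi(\xi)-\psi(\tilde\xi)|^2=d(\xi,\tilde\xi)^r$.

Let $f\in L^2(P;\mathcal H)$ be $\psi$ evaluated on the leaves of $\mathbb A$, and let $M_t$ be the transition operator from $Z_{t-1}$ to $Z_t$ on this space. By Step 3, $M_t$ is self-adjoint and
$$\langle g,M_tg\rangle=\mathbb E\,\big|\mathbb E[g(Z_{t-1})\mid Y_t]\big|^2 .$$
Hence $0\le M_t\le I$. The conditional mean minimizes the mean squared error, and $\eta_t$ is a function of $Y_t$, so
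$$\langle f,(I-M_t)f\rangle\le\mathbb E\,|f(Z_{t-1})-\psi(\eta_t)|^2=\Delta_t .$$
Lemma A.1 now gives
$$\mathbb E\,d(Z_0,Z_T)^r=2\langle f,(I-M_1\cdots M_T)f\rangle\le4\sum_t\Delta_t .$$
With (4.2), the right side of (4.1) is at most $(4^{1/r}+1)\big(\sum_t\Delta_t\big)^{1/r}\le5T^{1/r}\|\delta_\phi\|_{\mathbb A}$. □

*Proof of Theorem 3.2(i).* Apply Lemma 4.1 with $w=0$, then Proposition 4.2 and the triangle inequality. □

## 5. Construction of a Growing Sequence.

As in the one-stage case [6, 12], we retain only the sizes at which the error has halved. Pruning repeatedly from one size to the next would multiply the losses. Instead we compose the tree maps and apply Proposition 4.2 once to each composition.

*Proof of the upper bounds in Theorem 3.1.* Put $n_1=1$. Given $n_j$, write $\mathbb C_j:=\mathbb A_{n_j}$ and $\theta_j:=\mathsf{dl}_r(\mathbb P,\mathbb C_j)$. Let $n_{j+1}$ be the least $n>n_j$ with $\mathsf{dl}_r(\mathbb P,\mathbb A_n)<\theta_j/2$. If there is none, set $n_{j+1}=\infty$ and stop. Then
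$$\sum_{i\ge j}\mathsf{dl}_r(\mathbb C_i,\mathbb C_{i+1})\le\sum_{i\ge j}(\theta_i+\theta_{i+1})\le3\theta_j,\tag{5.1}$$
where the sums run over the indices for which $\mathbb C_{i+1}$ is defined.

It suffices to find skeletons $S^1\subset S^2\subset\cdots$ with
$$|S^j|\le n_j,\qquad\mathsf{dl}_r(\mathbb C_j,S^j)\le3C_T\theta_j.\tag{5.2}$$
Indeed, setting $S_n:=S^j$ for $n_j\le n<n_{j+1}$ then gives
$$\mathsf{dl}_r(\mathbb P,S_n)\le(1+3C_T)\theta_j\le(2+6C_T)\,\mathsf{dl}_r(\mathbb P,\mathbb A_n),$$
and $2+6C_T$ is at most $32T^{1/r}$ or $20T$, respectively.

For tree maps $\phi_j\colon\mathbb C_j\to\mathbb C_{j+1}$, write $\Phi_{j,i}:=\phi_{i-1}\circ\dots\circ\phi_j$, with $\Phi_{j,j}$ the identity, and
$$w_{j,i}:=\sum_{l=j}^{i-1}\delta_{\phi_l}\circ\Phi_{j,l}.$$
The triangle inequality gives $\delta_{\Phi_{j,i}}\le w_{j,i}$.

Fix an index $J$. Since $w_{j,J}=\delta_{\phi_j}+w_{j+1,J}\circ\phi_j$, we can choose $\phi_{J-1},\dots,\phi_1$ in this order by Lemma 4.1. With (5.1) and $w_{j,i}\le w_{j,J}$ this yields
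$$\|w_{j,i}\|_{\mathbb C_j}\le3\theta_j\qquad(j\le i\le J).\tag{5.3}$$

*Finitely many trees.* If $\mathbb C_J$ is the last tree, put $S^j:=\Phi_{j,J}(\mathbb C_j)$. These skeletons increase with $j$, and Proposition 4.2 gives (5.2).

*Infinitely many trees.* For each $j$ there are only finitely many tree maps $\mathbb C_j\to\mathbb C_{j+1}$. A diagonal argument in $J$ thus provides one sequence $(\phi_j)$ for which (5.3) holds for all $j\le i$.

Every leaf $\omega$ of $\mathbb C_j$ has positive probability, so $\sup_iw_{j,i}(\omega)<\infty$. The value paths of $\Phi_{j,i}(\omega)$ therefore converge as $i\to\infty$.

Identify nodes of the trees $\mathbb C_j$ whenever they have a common image in some $\mathbb C_i$. The classes form a rooted tree of depth $T$, which we equip with the limiting values. Let $S^j$ be the image of $\mathbb C_j$ in this tree. Then $S^j\subset S^{j+1}$ and $|S^j|\le n_j$. For large $i$ the skeleton $\Phi_{j,i}(\mathbb C_j)$ has the same shape as $S^j$, and its values converge to those of $S^j$. Proposition 4.2 and (5.3) give (5.2) in the limit. □

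*Proof of Proposition 3.3.* The proof of Lemma 4.1 also works with $(\mathbb E\,w(\omega_T)^r)^{1/r}$ in place of $\|w\|$. Repeat the construction above with this choice. Let $\mathbb C_j'$ have the shape and probabilities of $\mathbb C_j$, with each node carrying the value of its image in $S^j$.

The identity coupling and (5.3) give $\mathsf{dl}_r(\mathbb C_j,\mathbb C_j')\le3\theta_j$, and hence $\mathsf{dl}_r(\mathbb P,\mathbb C_j')\le4\theta_j$. The value paths of $\mathbb C'_j$ are exactly those of $S^j$. Take $\mathbb S_n:=\mathbb C_j'$ for $n_j\le n<n_{j+1}$. □

## 6. Trees Which Resist Pruning.

All values in this section are real. The small tree will toss a coin and then branch either early or late. The large tree has no coin and branches at both times. A small pruning of it cannot afford both branchings, so it serves at most about half of the small tree well. To repeat this loss without moving the two trees further apart, we need many small trees close to the same large one.

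DEFINITION 6.1 (Gap). *Depth $T$ admits the gap $L\ge0$ if for every integer $m\ge2$ and every $\Lambda\ge1$ there are an integer $k$, a tree $\mathbb B$, and $m$ trees $\mathbb A_x$ with $|\mathbb A_x|\le k$, all of depth $T$, such that for every $x$:*

(a) $\mathsf D(\mathbb A_x,\mathbb B)\le1$;

(b) $\mathsf D(\mathbb A_x,\hat{\mathbb A})\ge2$ *for every pruning $\hat{\mathbb A}$ of a tree $\mathbb A_{x'}$ with $x'\ne x$;*

(c) $\mathsf D(\mathbb A_x,\hat{\mathbb B})\ge L$ *for every pruning $\hat{\mathbb B}$ of $\mathbb B$ with $|\hat{\mathbb B}|\le\Lambda k$.*

LEMMA 6.2. *Depth $1$ admits the gap $1$.*

*Proof.* Let $k=m$ and $s=m^{1/r}$. Let $\mathbb B$ be uniform on $\{3s,6s,\dots,3ms\}$, and obtain $\mathbb A_x$ by adding $s$ to the $x$-th value. Moving one atom by $s$ costs $s^r/m=1$, which gives (a).

The $x$-th atom of $\mathbb A_x$ is at distance at least $s$ from all values of $\mathbb B$, which gives (c). Its $x$-th and $x'$-th atoms are both at distance at least $s$ from all values of $\mathbb A_{x'}$, which gives (b). □

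**Bundles.** The next device makes costs add. Fix integers $p,\beta\ge1$ and a number $\lambda>0$, and put $s=(p+\beta)^{1/r}$. The *bundle* of trees $\mathbb X_1,\dots,\mathbb X_p$ of equal depth has a root with $p+\beta$ equally likely children, and the child $e$ has the value $s\lambda e$.

- For $e\le p$, the subtree below the child $e$ is $\mathbb X_e$ with all values multiplied by $s$.
- For $e>p$, it is a single path of zeros.

A pruning of a bundle is *intact* if it keeps all children of the root. An intact pruning has at least $\beta$ leaves and induces a pruning of every component.

LEMMA 6.3. *Let $\mathbb X$ and $\mathbb Y$ be the bundles of $(\mathbb X_e)$ and $(\mathbb Y_e)$, with the same parameters. Then $\mathsf D(\mathbb X,\mathbb Y)\le\sum_e\mathsf D(\mathbb X_e,\mathbb Y_e)$. A pruning $\hat{\mathbb Y}$ of $\mathbb Y$ satisfies*
$$\mathsf D(\mathbb X,\hat{\mathbb Y})\ge\begin{cases}\sum_{e\le p}\min\{\lambda^r,\mathsf D(\mathbb X_e,\hat{\mathbb Y}_e)\}&\text{if it is intact,}\\ \lambda^r&\text{otherwise.}\end{cases}$$

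*Proof.* Use (2.1) at the root. Each child of the root of $\mathbb X$ has mass $s^{-r}$. Matching it with a child of another index costs at least $s^r\lambda^r$ per unit mass. Matching equal indices costs $s^r$ times the cost between the components if $e\le p$, and nothing if $e>p$. All three bounds follow. □

PROPOSITION 6.4 (Raising the gap). *If depth $T$ admits the gap $L$, then depth $T+4$ admits the gap $L+1-\varepsilon$ for every $\varepsilon\in(0,1)$.*

*Proof.* Let $m$ and $\Lambda$ be given, and choose an integer $q\ge(4\Lambda+1)/\varepsilon$.

*Step 1: words.* We use a parity construction of the kind employed by Cai, Fürer and Immerman [4]. Consider the complete bipartite graph with sides $U$ and $V$, each of size $q^2$, and edge set $E$. Fix a vertex $o$.

A *word* $z=(g,h)$ assigns to every edge $e$ a letter $z_e=(g_e,h_e)\in\mathbb Z_2\times\mathbb Z_m$. Put
$$\partial g:=\mathbf 1_o+\sum_{uv\in E}g_{uv}(\mathbf 1_u+\mathbf 1_v)\in\mathbb Z_2^{U\cup V}.$$
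For $x\in\mathbb Z_m$ and a vertex $y$, let
$$F(x,y):=\Big\{(g,h):\ \sum_eh_e=x,\ \ \partial g=\mathbf 1_y\Big\}.$$
These sets are nonempty because the graph is connected. They are disjoint cosets of one subgroup, so they have a common size $\ell$.

For $e=uv$, let $G_e$ be the set of words on $E\setminus\{e\}$ with $\partial g\in\{\mathbf 1_u,\mathbf 1_v\}$, where $e$ is left out of the sum. Erasing the letter at $e$ has two properties.

(E1) For every $x$, it maps each of $F(x,u)$ and $F(x,v)$ bijectively onto $G_e$.

(E2) If $y\notin\{u,v\}$, it maps no word of $F(x,y)$ into $G_e$.

To see this, note that erasure changes $\partial g$ by $0$ or by $\mathbf 1_u+\mathbf 1_v$. This proves (E2) and shows that the images in (E1) lie in $G_e$. Conversely, for a word in $G_e$, the prescribed vertex determines $g_e$ and $x$ determines $h_e$.

*Step 2: the trees.* Apply the hypothesis with $2m$ trees and with
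$$\Lambda':=4\Lambda q^2\ell\,|E|.$$
We obtain $k$, $\mathbb B$, and trees $\mathbb A_\sigma$ indexed by the letters $\sigma$. All bundles below have components indexed by $E$ and the parameters
$$\beta=|E|\,k,\qquad\lambda^r=L+2.$$
For a word $z$, let $[z]$ be the bundle of the trees $\mathbb A_{z_e}$. For $z'\in G_e$, let $[z']_e$ be the corresponding bundle with $\mathbb B$ at the missing position $e$.

The new trees $\mathbb A'_x$, $x\in\mathbb Z_m$, and $\mathbb B'$ have the value zero at stages 1, 2 and 3. They branch as in the table. All choices are uniform, and a dash means a single child.

| tree | stage 1 | stage 2 | stage 3 | subtree below |
|---|---|---|---|---|
| $\mathbb A'_x$ | early (probability ½) | $y\in U$ | $z\in F(x,y)$ | $[z]$ |
| | late (probability ½) | – | $y\in V,\ z\in F(x,y)$ | $[z]$ |
| $\mathbb B'$ | – | $u\in U$ | $v\in V,\ z'\in G_{uv}$ | $[z']_{uv}$ |

These trees have depth $T+4$. Each $[z]$ has at most $2\beta$ leaves, so
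$$|\mathbb A_x'|\le k':=4q^2\ell\beta,\qquad\text{and}\qquad\Lambda k'=\Lambda'k.$$

*Step 3: property (a).* In the early branch match $y=u$ at stage 2. In the late branch match $y=v$ at stage 3. In both, match $z'\in G_{uv}$ with its unique extension $z\in F(x,y)$. By (E1) these are couplings of the transition probabilities. Matched bundles differ only at the position $uv$, so Lemma 6.3 and (a) bound the cost by $1$.

*Step 4: property (b).* If $x\ne x'$, every word used in $\mathbb A_x'$ differs in some letter from every word used in $\mathbb A'_{x'}$. By Lemma 6.3 and (b), every pair of stage-3 nodes then costs at least $2$, however $\mathbb A'_{x'}$ is pruned.

*Step 5: property (c).* Let $\hat{\mathbb B}'$ be a pruning of $\mathbb B'$ with at most $\Lambda k'$ leaves. Couple it with $\mathbb A_x'$ by the minimizers in (2.1). Call a pair of stage-3 nodes $(y,z)$ and $(u,v,z')$ a *hit* if the pruning of $[z']_{uv}$ is intact and $z$ extends $z'$.

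A bundle which is not intact costs at least $L+2$. In an intact bundle the pruning of $\mathbb B$ has at most $\Lambda'k$ leaves, so the position $uv$ contributes at least $L$ by (c). If $z$ does not extend $z'$, a second position contributes at least $2$ by (b). Hence
$$\mathsf D(\mathbb A'_x,\hat{\mathbb B}')\ge L+2\big(1-\Pr[\text{hit}]\big).\tag{6.1}$$

There are at most $\Lambda k'/\beta=4\Lambda q^2\ell$ intact bundles at stage 3. Call $u\in U$ *rich* if more than $q\ell$ of them lie below it, and *poor* otherwise. At most $4\Lambda q$ vertices are rich.

Let $\rho$ be the probability that the stage-2 node of $\hat{\mathbb B}'$ is rich. Since $\hat{\mathbb B}'$ has only one node at stage 1, this probability is also $\rho$ conditionally on either outcome of the coin.

In the early branch a hit requires $y=u$, by (E2). So $u$ is poor or $y$ is rich. As $y$ is uniform on $U$,
$$\Pr[\text{hit}\mid\text{early}]\le1-\rho+4\Lambda/q .$$

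In the late branch, condition on a poor stage-2 node $u$. The word $z$ is still uniform on the $q^2\ell$ words of $\bigcup_{y\in V}F(x,y)$. By (E1) and (E2), the word of each intact bundle below $u$ is extended by exactly one of them. The conditional probability of a hit is therefore at most $q\ell/(q^2\ell)=1/q$, and
$$\Pr[\text{hit}\mid\text{late}]\le\rho+1/q .$$

Averaging the two bounds eliminates $\rho$ and gives $\Pr[\text{hit}]\le(1+\varepsilon)/2$. By (6.1) the cost is at least $L+1-\varepsilon$. □

*Proof of Theorem 3.2(ii).* By Lemma 6.2 and Proposition 6.4, depth $4j+1$ admits every gap $L<j+1$. Appending stages with value zero changes no distance, so depth $T$ admits every gap $L<\lceil T/4\rceil$. Take $\mathbb A=\mathbb A_x$ for any $x$. By (a), (c) and the triangle inequality,
$$\mathsf{dl}_r(\mathbb B,\hat{\mathbb B})\ge L^{1/r}-1 .$$
Choose $L$ sufficiently close to $\lceil T/4\rceil$. □

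A growing sequence is free to use scenarios which do not occur in $\mathbb P$. It remains to show that this freedom does not help.

*Proof of the lower bound in Theorem 3.1.* Take $\mathbb A,\mathbb B,k$ from Theorem 3.2(ii) with $\Lambda=1$, and let $\mathbb P=\mathbb B$. Let $N$ be the least number of leaves of a tree at distance zero from $\mathbb B$. Choose such a tree as $\mathbb A_n$ for $n\ge N$, choose $\mathbb A_n=\mathbb A$ for $k\le n<N$, and choose any single path for the remaining $n$. Suppose that a growing sequence satisfies (2.2).

Some pruning $\mathbb S$ of $S_N$ then has distance zero from $\mathbb B$. By the minimality of $N$ it uses all of $S_N$. No two siblings $a,a'$ in $\mathbb S$ satisfy $\mathsf{dl}_r(a,a')=0$. Otherwise, deleting $a'$ and giving its probability to $a$ would produce a smaller tree at distance zero.

Lemma 4.1 gives a tree map $\phi\colon\mathbb S\to\mathbb B$ with $\delta_\phi=0$. It preserves values. By the triangle inequality it is injective on siblings, and hence injective. Thus $S_N$ is a copy of a skeleton contained in $\mathbb B$, and so is $S_n$ for $n=\min\{k,N\}$. Since $|S_n|\le k$ and $\mathsf{dl}_r(\mathbb B,\mathbb A_n)\le1$,
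$$\kappa\ge\mathsf{dl}_r(\mathbb B,S_n)\ge\lceil T/4\rceil^{1/r}-1-\varepsilon .$$

Also $\kappa_r(T)\ge1$, as one sees by taking a nondeterministic process and a best single path $\mathbb A_1$. Letting $\varepsilon\to0$ and averaging the two bounds gives
$$\kappa_r(T)\ge\tfrac12\lceil T/4\rceil^{1/r}\ge\tfrac18T^{1/r}.\qquad\square$$

REMARK 2. *The examples contain siblings with equal values, but this is inessential. Changing every value by at most $\tau$ moves a tree, and each of its prunings, by at most $T^{1/r}\tau$. The lower bounds therefore persist when the process $\mathbb B$ is required to generate its own filtration.*

## 7. Summary and Outlook.

For Euclidean values and $1\le r\le2$, a single ordering of scenarios can serve all tree sizes within a factor of order $T^{1/r}$. In the worst case no ordering does better. The same order governs scenario reduction by deletion. Retaining the paths costs only a constant, so the dependence on the horizon is the cost of retaining the nodes.

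**Future Research**

*Size of the Examples.* Our construction gives only a tower-type bound in $T$ on the number of scenarios. We have not determined how the price depends on the size of the trees.

*Other Orders and Metrics.* For Euclidean values and $r>2$, our bounds have the orders $T^{1/r}$ and $T$. The same gap remains for the worst case over general metrics when $r>1$.

*Optimal Values.* By [16, Theorem 6.1], the upper bounds carry over to the optimal values of convex programs which are Lipschitz in the data. The lower bounds concern the nested distance itself. Whether the error in such optimal values can exhibit the same loss is left open.

## Appendix A.

The following inequality is a form of Gao's quantum union bound [8]. The telescoping proof follows the idea of O'Donnell and Venkateswaran [14], and is included because our operators need not be projections.

LEMMA A.1. *Let $M_1,\dots,M_T$ be self-adjoint operators on a real Hilbert space with $0\le M_t\le I$. Then, for every $f$,*
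$$\langle f,(I-M_1\cdots M_T)f\rangle\le2\sum_{t=1}^T\langle f,(I-M_t)f\rangle .$$

*Proof.* Write $\mathcal E_t(g):=\langle g,(I-M_t)g\rangle$, and put $g_0:=f$ and $g_t:=M_tg_{t-1}$. By self-adjointness the left side equals $X:=\langle f,f-g_T\rangle$.

Since $M_t^2\le M_t$, we have $\mathcal E_t(g_{t-1})\le\|g_{t-1}\|^2-\|g_t\|^2$. Therefore
$$\sum_t\mathcal E_t(g_{t-1})\le\|f\|^2-\|g_T\|^2=2X-\|f-g_T\|^2\le2X .$$
The Cauchy–Schwarz inequality, applied first to the forms $\mathcal E_t$ and then to the sum, gives
$$X=\sum_t\langle f,(I-M_t)g_{t-1}\rangle\le\Big(\sum_t\mathcal E_t(f)\Big)^{1/2}(2X)^{1/2}.$$
Hence $X\le2\sum_t\mathcal E_t(f)$. □
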